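# Noise-Robust Pooling Is Softmax Prompt-Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Prompt-attention* is the part of a frozen attention layer that prompt-tuning controls: trainable queries pool the input tokens through a softmax. It is known to beat self-attention on particular mixture distributions. We determine what it computes in general and what singles out the softmax. Call a finite-dimensional encoder *noise-robust* if, on long sequences, any bounded i.i.d. token noise can be undone stably after pooling. (1) Every smooth noise-robust encoder, whatever its architecture, is a limit of one-layer prompt-attention followed by a Lipschitz head. (2) With a linear head, a model of bounded influence is a limit of prompt-attention if and only if noise merely shifts its output. (3) A nonlinear self-attention layer, with any number of heads, cannot be read from a smooth noise-robust encoder. (4) On finite datasets, a transport distance decides exactly when prompt-attention separates the classes and gives a dimension-free bound on the prompt length.

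## 1 Introduction

Prompt-tuning adapts a frozen transformer by training a few extra input vectors [Lester et al., 2021]. Oymak et al. [2023] isolated its effect on one attention layer in a module called *prompt-attention*. They exhibited a contextual mixture that one prompt classifies perfectly and on which a fully trained self-attention head fails. That example leaves the general comparison open, and they list multiple prompts and the relation to fine-tuning among their open directions. Our first question is:

> *Which fine-tuned models can prompt-attention reproduce, given enough prompts?*

Their work and its successors explain the softmax by comparing it with chosen alternatives on chosen data. A stronger explanation would derive it from a requirement that names no architecture, as convolution is derived from equivariance [Kondor and Trivedi, 2018]. Our second question is:

> *Is there a natural property of encoders that forces softmax attention?*

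Both answers come from the way an encoder responds to token noise.

**Contributions.**

- We prove that noise-robustness forces prompt-attention (Theorem 1). Suppose a smooth transformer of any depth is fine-tuned to a noise-robust encoder. Then one frozen layer with prompts and a trained head matches it to any accuracy, at all sequence lengths at once.
- We characterize the limits of prompt-attention with a linear head, among all models of bounded influence (Theorem 2).
- We show that one-layer self-attention, sigmoid attention and softplus attention are not noise-robust, even when finitely many features are appended (Theorem 3).
- We give a necessary and sufficient condition for prompt-attention to fit a labeled dataset, with a prompt length independent of dimension and sequence length (Theorem 4).

**Related works.** Wang et al. [2023] and Petrov et al. [2024] construct transformers that are universal under prompting, Hsu and Lai [2026] treat random weights, and Meyer et al. [2025] bound what prompts can memorize. These works let prompts act as keys and values and do not describe the function class of prompt-attention. Barnfield et al. [2025] and Duranthon et al. [2025] establish advantages of the softmax on Gaussian sparse-token models. We use the view of attention as a map on token distributions [Vuckovic et al., 2020], which Gabet et al. [2026] analyze on Gaussian mixtures. We also use its form as the gradient of a log-sum-exp [Ramsauer et al., 2021].

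The closest mathematical results concern statistics that add over independent sums. Mattner [1999] showed that, on real distributions with all moments, the continuous ones are linear combinations of cumulants. That domain rules out Laplace transforms. Mu et al. [2024] showed that, for bounded real variables, the monotone ones are averages of normalized log-Laplace transforms. Our results differ in two ways: (1) Theorem 1 derives additivity rather than assuming it; (2) Theorem 2 holds in every dimension, with bounded influence in place of monotonicity.

Our proofs borrow the Cauchy transform of a functional from hyperfunction theory [Sato, 1959] and a limiting argument from Hyers [1941]. Lemma 4 is close to the large-sample stochastic-order criterion of Fritz [2024], and we prove it directly.

## 2 Problem setting

### 2.1 Motivation: Prompt-attention with many prompts

Let $X\in\mathbb R^{T\times d}$ have tokens $x_1,\dots,x_T$, and let $\phi$ be the softmax. Following Oymak et al. [2023], take a frozen attention layer with full-rank key and query matrices and add $m$ prompts that are masked as keys. With a trained head and bias, the prompts contribute
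$$
f(X)=b+\sum_{j=1}^m H_jX^\top\phi(Xq_j),\qquad q_j\in\mathbb R^d,\quad H_j\in\mathbb R^{k\times d}. \tag{1}
$$
We call this a **prompt-attention model** with $k$ outputs.

It depends on $X$ only through the token distribution $\mu_X=\frac1T\sum_t\delta_{x_t}$. For a measure $u$, write $\hat u(q)=\int e^{q\cdot x}du(x)$, and set $\Lambda_\mu=\log\hat\mu$. Then
$$
X^\top\phi(Xq)=\nabla\Lambda_{\mu_X}(q). \tag{2}
$$

Let $\mathcal P_R$ be the set of probability measures on the closed ball $B_R\subset\mathbb R^d$. It is compact in the weak topology. Let $\mathcal P=\bigcup_R\mathcal P_R$. An **encoder** is any map $\Phi:\mathcal P\to\mathbb R^k$. It is a **limit of prompt-attention** if, for every $R$, it is a uniform limit on $\mathcal P_R$ of models (1).

### 2.2 Token noise model

Add independent noise with law $\nu\in\mathcal P$ to every token. On long sequences, this turns the token distribution $\mu$ into the convolution $\mu*\nu$. For example, the core contextual mixture of Oymak et al. [2023], with noise also on its relevant tokens, becomes $(\zeta\delta_{q_\star+yw_\star}+(1-\zeta)\delta_0)*\nu$.

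**Definition 1.** An encoder $\Phi$ is **noise-robust** if for every $\nu\in\mathcal P$ and $R>0$ there is a finite $C$ such that
$$
|\Phi(\mu)-\Phi(\mu')|\le C\,|\Phi(\mu*\nu)-\Phi(\mu'*\nu)|\qquad\text{for all }\mu,\mu'\in\mathcal P_R. \tag{3}
$$

Equivalently, some Lipschitz map recovers the clean features from the noisy ones. This map may depend on $\nu$ in any way. Thus, whatever a Lipschitz head computes on clean data, a retrained head can compute on noisy data.

**Observation 1 (Noise acts as a bias).** *Every limit $F$ of prompt-attention satisfies*
$$
F(\mu*\nu)=F(\mu)+F(\nu)-F(\delta_0)\qquad\text{for all }\mu,\nu\in\mathcal P, \tag{4}
$$
*and is therefore noise-robust with $C=1$.*

This follows from (2) and $\Lambda_{\mu*\nu}=\Lambda_\mu+\Lambda_\nu$. Our main results are converses to it.

### 2.3 Baseline models

**The self-attention model** with finitely many heads and token pooling is
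$$
f^{\rm satt}(\mu)=\sum_h\int u_h\cdot\nabla\Lambda_\mu(W_hx)\,d\mu(x).
$$
After merging and discarding heads, we may take the $W_h$ distinct and the $u_h$ nonzero. The model is *nonlinear* if some $W_h\ne0$.

**The $\psi$-attention model** replaces the exponential by a positive $C^1$ function:
$$
f^\psi(\mu)=\frac{\int(w\cdot x)\,\psi(q\cdot x)\,d\mu(x)}{\int\psi(q\cdot x)\,d\mu(x)},\qquad w,q\ne0 .
$$

### 2.4 Assumptions and notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the total variation norm.

**Assumption 1.a (Smoothness).** There is a function $\varphi:\mathcal P\times\mathbb R^d\to\mathbb R^k$, continuous on each $\mathcal P_R\times B_R$, such that
$$
\Phi(\mu')-\Phi(\mu)=\int_0^1\!\!\int\varphi\big((1-t)\mu+t\mu',x\big)\,d(\mu'-\mu)(x)\,dt .
$$

We set $d\Phi_\mu(u)=\int\varphi(\mu,x)\,du(x)$ and center $\varphi$ so that $d\Phi_\mu(\mu)=0$. By the chain rule, this assumption holds for bidirectional softmax transformers of any depth with $C^1$ token-wise maps and mean or class-token pooling.

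**Assumption 1.b (Bounded influence).** For every $R$ there is $L_R$ with $|\Phi(\mu)-\Phi(\mu')|\le L_R\|\mu-\mu'\|$ on $\mathcal P_R$.

Under this weaker condition, replacing one token changes the output by $O(1/T)$. It also covers transformers with ReLU activations.

## 3 Noise-robustness forces prompt-attention

**Theorem 1 (Main theorem).** *Let $\Phi:\mathcal P\to\mathbb R^k$ be smooth and noise-robust. There are $p\le k$ and $A:\mathcal P\to\mathbb R^p$ with the following properties.*

1. ***Noise acts on $A$ as a bias:*** *$A(\mu*\nu)=A(\mu)+A(\nu)$.*
2. ***$\Phi$ is a head on top of $A$:*** *$\Phi=g\circ A$, where $g$ is Lipschitz on each $A(\mathcal P_R)$.*
3. ***$A$ is a limit of prompt-attention:*** *for every $R$ there is $C$ such that, for every $\varepsilon\in(0,1)$, some model (1) with at most $C\log^{2d}(2/\varepsilon)$ prompts is within $\varepsilon$ of $A$ on $\mathcal P_R$.*

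The hypothesis mentions no exponential, no normalization and no linear structure on the features. All three appear in the conclusion. Moreover, $A$ has no more coordinates than $\Phi$, carries at least as much information, and is denoised by subtracting a vector. Within the class of smooth noise-robust encoders, depth and fine-tuning therefore add no expressive power to one prompted layer and a head.

The next result treats the linear head.

**Theorem 2 (What prompt-attention computes).** *Let $F:\mathcal P\to\mathbb R$ have bounded influence. Then $F$ is a limit of prompt-attention if and only if it satisfies (4). In that case the prompt-length bound of Theorem 1 holds for $F$.*

In the model of Oymak et al. [2023], the prompts add (1) to the frozen prediction. With token pooling, they can therefore reproduce a fine-tuning exactly when the *change* in prediction obeys (4).

For continuous $F$, a failure of (4) is witnessed by finite sequences. Indeed, empirical measures are dense, and $\mu_X*\mu_Z$ is the token distribution of all the sums $x_t+z_s$. A violation of size $\delta$ forces error at least $\delta/4$ on one of four inputs, for any number of prompts.

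Bounded influence cannot be replaced by continuity.

**Proposition 1.** *For $d=1$, there is a map $F$ that is continuous on each $\mathcal P_R$ and satisfies (4), but is not a limit of prompt-attention.*

**Proof idea.** The derivative of $\Lambda_\mu$ in a direction $u$ is the ratio $\hat u/\hat\mu$. Robustness lets us merge the derivatives of $\Phi$ at all inputs into one linear map on the algebra of such ratios. This algebra contains the Cauchy kernels $1/(\xi-q_j)$, because every nonreal $\xi$ is a zero of the Laplace transform of a two-point distribution. Cauchy's formula then writes the linear map as an integral over nearly real prompts, and interpolation makes them real.

## 4 Separating prompt-attention from the baselines

An encoder that is not robust might become so when more features are appended. For instance, the second moment becomes robust once the mean is appended. The baselines admit no such repair.

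**Theorem 3 (The baselines cannot be made robust).** *Let $f$ be one of the following.*

1. ***Self-attention:*** *a nonlinear $f^{\rm satt}$ with any number of heads.*
2. ***Other score functions:*** *$f^\psi$, where $\psi$ is not an exponential polynomial, such as the sigmoid or softplus.*

*Then $f$ is not a locally Lipschitz function of any smooth noise-robust encoder. In particular, $f$ is neither noise-robust nor a limit of prompt-attention.*

Thus the only pooled one-layer self-attention models that prompts can reproduce are linear functions of the token average.

## 5 Finite datasets and the number of prompts

The bound in Theorem 1 grows quickly with $d$. For classification there is a dimension-free statement, which assumes nothing about how the labels arise.

Let $(X_i,y_i)_{i=1}^n$ have tokens in $B_R$, arbitrary lengths, and both labels $\pm1$ present. Write $\mu_i=\mu_{X_i}$. Let $\mathcal W_\infty(\mu,\nu)$ be the least $w$ such that some coupling of $\mu$ and $\nu$ has $|x-x'|\le w$ almost surely. Define the **transport margin**
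$$
\gamma=\inf\ \frac1{2N}\,\mathcal W_\infty\big(\mu_{i_1}*\dots*\mu_{i_N},\ \mu_{j_1}*\dots*\mu_{j_N}\big).
$$
The infimum is over $N\ge1$, positive examples $i_1,\dots,i_N$ and negative examples $j_1,\dots,j_N$, with repetitions allowed.

**Theorem 4 (Exact criterion for separability).**

1. *If $\gamma=0$, no model (1) has $y_if(X_i)>0$ for all $i$.*
2. *If $\gamma>0$, some model (1) with $m=\lceil32R^2\log(2n)/\gamma^2\rceil$ prompts and $\sum_j|H_j|\le1$ has $y_if(X_i)\ge\gamma/2$ for all $i$.*

The only obstruction to fitting a dataset is thus that sums of tokens from the two classes nearly coincide in distribution. As a special case, suppose $F$ obeys (4), is 1-Lipschitz in $\mathcal W_\infty$, and has $y_iF(X_i)\ge\gamma_0$ for all $i$. Summing over examples gives $\gamma\ge\gamma_0$, so $O(R^2\log n/\gamma_0^2)$ prompts reproduce its decisions.

## Discussion

For smooth encoders, the ability to remove token noise after pooling leads to prompt-attention and nothing else, up to a head. This accounts for the softmax without reference to a data model and identifies which fine-tunings prompts can imitate.

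The results concern representation and do not analyze training. Definition 1 is a long-sequence requirement over all bounded noise laws, and the head weights in Theorems 1 and 2 may be large. Natural next questions are 1) which architectures are forced by smaller noise classes, such as centered or symmetric noise, 2) whether Theorem 1 holds under Assumption 1.b, and 3) whether gradient descent finds a separator whenever $\gamma>0$.

## A A Cauchy formula for ratios of Laplace transforms

### A.1 The algebra of ratios

Let $\mathcal R$ be the set of functions $\hat u/\hat\mu$ of $q\in\mathbb R^d$, where $\mu\in\mathcal P$ and $u$ is a compactly supported complex measure. Let $\mathcal B_R$ consist of those with $\mu\in\mathcal P_R$, $\operatorname{supp}u\subset B_R$ and $\|u\|\le1$.

Call a subset of $\mathcal R$ *bounded* if it lies in $C\mathcal B_R$ for some $C$ and $R$. Passing to common denominators shows that $\mathcal R$ is an algebra and that sums and products of bounded sets are bounded.

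Call a linear map $D:\mathcal R\to\mathbb C^p$ **tame** if it is bounded on every bounded set. If $D$ is tame and $h_0\in\mathcal R$, then $h\mapsto D(h_0h)$ is tame.

**Lemma 1 (Cauchy kernels).** *The coordinates $q_j$ lie in $\mathcal R$. So do the functions $r_{j,\xi}=1/(\xi-q_j)$ for $\xi\in\mathbb C\setminus\mathbb R$. For each $\beta>0$, those with $|\operatorname{Im}\xi|\ge\beta$ form a bounded set. If $D$ is tame, then $\xi\mapsto D(r_{j,\xi})$ is holomorphic.*

*Proof.* All measures here live on the $j$-th axis. The uniform law on $[0,1]$ has transform $(e^{q_j}-1)/q_j$, and $\delta_1-\delta_0$ has transform $e^{q_j}-1$. Hence $q_j\in\mathcal R$.

Let $\xi=a+ib$ and $\ell=\pi/|b|$. Since $e^{\ell(q_j-\xi)}=-e^{\ell(q_j-a)}$,
$$
\frac1{\xi-q_j}=\frac{\int_0^\ell e^{q_jx}e^{-\xi x}\,dx}{1+e^{-\ell a}e^{\ell q_j}} .
$$
Divide the numerator and denominator by $1+e^{-\ell a}$. The denominator becomes the transform of a probability measure on $\{0,\ell\}$. The numerator becomes the transform of a measure on $[0,\ell]$ of norm at most $\ell$. As $\ell\le\pi/\beta$, this proves boundedness.

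Holomorphy follows by applying $D$ to
$$
r_{j,\xi'}-r_{j,\xi}=-(\xi'-\xi)\,r_{j,\xi}^2+(\xi'-\xi)^2\,r_{j,\xi}^2\,r_{j,\xi'}.\qquad\blacksquare
$$

### A.2 Integral representation

Fix $R>0$. Set $R'=4R\sqrt d$, $\beta=1/(16Rd)$ and
$$
\Omega=\{z\in\mathbb C^d:\ \max_j|\operatorname{Im}z_j|\le4\beta\}.
$$
For $z\in\Omega$ and $x\in B_{R'}$ we have $|\operatorname{Im}z\cdot x|\le1$. Since $\cos1>1/2$,
$$
\operatorname{Re}\hat\mu(z)\ge\tfrac12\,\hat\mu(\operatorname{Re}z)\qquad(\mu\in\mathcal P_{R'},\ z\in\Omega). \tag{5}
$$
So these $\Lambda_\mu$, and all elements of $\mathcal B_{R'}$, extend holomorphically to $\Omega$. For $\mu\in\mathcal P_R$ and $h\in\mathcal B_R$, (5) gives
$$
|\nabla\Lambda_\mu(z)|\le2R,\qquad |h(z)|\le2e^{2R|\operatorname{Re}z|}. \tag{6}
$$
Let $\Gamma$ be the positively oriented boundary of the strip $|\operatorname{Im}\xi|\le\beta$.

**Lemma 2 (Cauchy formula).** *If $D$ is tame, there is a continuous $\kappa:\Gamma^d\to\mathbb C^p$ with $|\kappa(z)|\le Ce^{-3R|\operatorname{Re}z|}$ and*
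$$
D(h)=\int_{\Gamma^d}h(z)\,\kappa(z)\,dz\qquad\text{for all }h\in\mathcal B_R. \tag{7}
$$

*Proof.* Put $r_z=\prod_jr_{j,z_j}$ and $\chi_\epsilon(z)=\prod_je^{-\epsilon z_j^2}$. In the first two steps, $D'$ is any tame map and $h=\hat u/\hat\mu\in\mathcal B_{R'}$. By Lemma 1 and the last identity in its proof, $D'(hr_z)$ is bounded and continuous on $\Gamma^d$.

**Step 1: Recovering $D'(h)$.** We claim that
$$
\lim_{\epsilon\downarrow0}\int_{\Gamma^d}\chi_\epsilon(z)\,D'(hr_z)\,dz=(2\pi i)^dD'(h). \tag{8}
$$
In each variable, expand $r_{j,\xi}=\xi^{-1}+\xi^{-2}q_j+\xi^{-2}q_j^2r_{j,\xi}$. By the residue theorem,
$$
\int_\Gamma e^{-\epsilon\xi^2}\xi^{-1}d\xi=2\pi i,\qquad\int_\Gamma e^{-\epsilon\xi^2}\xi^{-2}d\xi=0 .
$$
So the integral in (8) equals
$$
\sum_{S\subset[d]}(2\pi i)^{d-|S|}\int_{\Gamma^S}\Big(\prod_{j\in S}\frac{e^{-\epsilon z_j^2}}{z_j^2}\Big)\,D'\Big(h\prod_{j\in S}q_j^2r_{j,z_j}\Big)\,dz_S .
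$$
The term $S=\emptyset$ is the right side of (8). For $S\neq\emptyset$, dominated convergence lets us set $\epsilon=0$ in the limit. In any one variable $z_j$, the integrand is then holomorphic and $O(|z_j|^{-2})$ on both half-planes $\pm\operatorname{Im}z_j\ge\beta$, by Lemma 1. Closing each line of $\Gamma$ in its own half-plane gives zero.

**Step 2: Moving $h$ outside $D'$.** We claim that
$$
\int_{\Gamma^d}\chi_\epsilon(z)\,D'(hr_z)\,dz=\int_{\Gamma^d}\chi_\epsilon(z)\,h(z)\,D'(r_z)\,dz. \tag{9}
$$
For $z\in\Omega$, let $v_z=u-h(z)\mu$, so that $\hat v_z(z)=0$. Let $v_{z,j}$ be the image under $(s,x)\mapsto sx$ of the measure $x_je^{(1-s)z\cdot x}\,ds\,dv_z(x)$ on $[0,1]\times B_{R'}$. Integrating $\nabla\hat v_z$ along the segment from $z$ to $q$ gives
$$
h(q)-h(z)=\frac{\hat v_z(q)}{\hat\mu(q)}=\sum_j(q_j-z_j)\,\frac{\hat v_{z,j}(q)}{\hat\mu(q)} .
$$
Multiply by $r_z$ and apply $D'$:
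$$
D'(hr_z)-h(z)D'(r_z)=-\sum_jD'\Big(\frac{\hat v_{z,j}}{\hat\mu}\prod_{l\ne j}r_{l,z_l}\Big).
$$
The measure $v_{z,j}$ is supported in $B_{R'}$, has norm at most $Ce^{C|z|}$, and is holomorphic in $z$ in total variation norm. By tameness, the $j$-th term is holomorphic in $z_j$ across the whole strip and grows at most exponentially in $z$. Its integral against $e^{-\epsilon z_j^2}$ over $\Gamma$ is zero. Fubini's theorem gives (9).

**Step 3: Removing the cutoff.** Let $\rho$ be uniform on $\{\pm3R\}^d$ and set $D'(\cdot)=D(\hat\rho\,\cdot)$. By (5), $|\hat\rho(z)|\ge2^{-d-1}e^{3R|\operatorname{Re}z|}$ on $\Omega$.

If $h\in\mathcal B_R$, then $h/\hat\rho\in\mathcal B_{R'}$, and this function decays exponentially on $\Gamma^d$ by (6). Apply (8) and (9) to it and use dominated convergence. This gives (7) with
$$
\kappa(z)=(2\pi i)^{-d}\,D(\hat\rho\,r_z)/\hat\rho(z).\qquad\blacksquare
$$

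### A.3 From tame maps to prompts

**Lemma 3.** *Let $D$ be tame and real on real functions. Define*
$$
A_D(\mu)=\int_0^1D\Big(\frac{\hat\mu-1}{1-t+t\hat\mu}\Big)\,dt .
$$
*Then $A_D$ is bounded on each $\mathcal P_R$ and has properties 1 and 3 of Theorem 1. If a path $\eta_t$ in $\mathcal P_R$ is $C^1$ in total variation, with derivative $u_t$, then $A_D(\eta_t)$ is $C^1$ and*
$$
\frac{d}{dt}A_D(\eta_t)=D(\hat u_t/\hat\eta_t). \tag{10}
$$

*Proof.* By (6), (7) and Fubini's theorem,
$$
A_D(\mu)=\int_{\Gamma^d}\Lambda_\mu(z)\,\kappa(z)\,dz\qquad(\mu\in\mathcal P_R). \tag{11}
$$
Boundedness follows from $|\Lambda_\mu(z)|\le2R|z|$. Additivity on $\mathcal P_R$ follows from (11) at radius $2R$. Differentiating under the integral, which (6) permits, gives (10) and the continuity of the derivative.

For property 3, fix an integer $n\ge1$. All constants below are uniform over $\mu\in\mathcal P_R$. Restricting (11) to $\max_j|\operatorname{Re}z_j|\le n$ costs at most $Ce^{-cn}$. Substitute
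$$
\Lambda_\mu(z)=\int_0^1z\cdot\nabla\Lambda_\mu(sz)\,ds .
$$
Each point $sz$ is within $2\beta$, in every coordinate, of one of $O(n^d)$ points $a\in\beta\mathbb Z^d$.

By (6), $\nabla\Lambda_\mu$ is bounded by $2R$ on the polydisc of radius $4\beta$ about $a$. So its Taylor polynomial at $a$, of degree below $n$ in each variable, has error at most $C2^{-n}$ on the polydisc of radius $2\beta$.

Now interpolate $\nabla\Lambda_\mu$ on a real product grid of $n^d$ points. As the grid shrinks to $a$, the interpolant converges to this Taylor polynomial. The convergence is uniform in $\mu$ by Cauchy's estimates. So one fixed grid for each $a$ also achieves error $C2^{-n}$.

Each interpolant is linear in the values $\nabla\Lambda_\mu(q_j)$ at its real nodes. Inserting the interpolants into the truncated integral and taking real parts gives
$$
\sup_{\mu\in\mathcal P_R}\Big|A_D(\mu)-\sum_{j=1}^mH_j\nabla\Lambda_\mu(q_j)\Big|\le Ce^{-cn},\qquad m=O(n^{2d}).
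$$
Take $n$ of order $\log(2/\varepsilon)$. ∎

## B Proof of Theorem 1

In Steps 1 and 2, all measures and ratios are real.

**Step 1: Differentiating robustness.** For $\mu\in\mathcal P$, let $\mathcal R_\mu$ be the space of ratios $\hat u/\hat\mu$ with this denominator. Note that $\mathcal R_\mu\subset\mathcal R_{\mu*\nu}$. Since $\hat u$ determines $u$, we can define
$$
J_\mu:\mathcal R_\mu\to\mathbb R^k,\qquad J_\mu(\hat u/\hat\mu)=d\Phi_\mu(u).
$$
We claim that
$$
h\in\mathcal R_\mu,\quad J_{\mu*\nu}h=0\quad\Longrightarrow\quad J_\mu h=0. \tag{12}
$$
Write $h=\hat u/\hat\mu$ and $u=c\mu+c'(\rho-\rho')$ with $\rho,\rho'\in\mathcal P$. Both maps vanish on constants, so we may take $u=\rho-\rho'$. Apply (3) to $(1-t)\mu+t\rho$ and $(1-t)\mu+t\rho'$, divide by $t$, and let $t\downarrow0$. This gives $|d\Phi_\mu(u)|\le C|d\Phi_{\mu*\nu}(u*\nu)|$, which proves (12).

**Step 2: Merging the derivatives.** Choose $\omega\in\mathcal P$ for which $J_\omega$ has the largest rank, $p\le k$. If $p=0$, then $\Phi$ is constant and we are done.

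Otherwise, choose $e_i=\hat u_i/\hat\omega$ for $i\le p$ such that the vectors $J_\omega e_i$ are independent. By subtracting multiples of $\omega$, we may assume that each $u_i$ has total mass zero. For $\mu\in\mathcal P$, define
$$
E_\mu=[\,J_{\omega*\mu}e_1,\dots,J_{\omega*\mu}e_p\,]\in\mathbb R^{k\times p}.
$$
Its columns are independent by (12). They span the range of $J_{\omega*\mu}$ because $p$ is maximal. So there is a unique linear map $D_\mu:\mathcal R_{\omega*\mu}\to\mathbb R^p$ with $J_{\omega*\mu}=E_\mu D_\mu$.

Let $h\in\mathcal R_{\omega*\mu}$. The element $h-\sum_i(D_{\mu*\nu}h)_ie_i$ lies in $\mathcal R_{\omega*\mu}$ and is killed by $J_{\omega*\mu*\nu}$. By (12), it is killed by $J_{\omega*\mu}$. Therefore $D_{\mu*\nu}h=D_\mu h$.

It follows that any two maps $D_\mu$ and $D_{\mu'}$ are restrictions of $D_{\mu*\mu'}$. Together they define a single linear map $D$ on all real ratios, with
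$$
J_{\omega*\mu}h=E_\mu\,Dh\qquad(h\in\mathcal R_{\omega*\mu}). \tag{13}
$$
Moreover, $De_i$ is the $i$-th unit vector.

**Step 3: Tameness.** The $i$-th column of $E_\mu$ is $d\Phi_{\omega*\mu}(u_i*\mu)$, which is continuous on $\mathcal P_R$. Since $E_\mu$ always has full column rank and $\mathcal P_R$ is compact, both $E_\mu$ and its pseudoinverse $E_\mu^+$ are bounded on $\mathcal P_R$. By (13),
$$
D(\hat u/\hat\mu)=E_\mu^+\,d\Phi_{\omega*\mu}(u*\omega).
$$
Hence the complex-linear extension of $D$ is tame. Set $A=A_D$. Lemma 3 gives properties 1 and 3.

**Step 4: A family of compensating noises.** Let $\sigma\in\mathcal P$ be proportional to the sum of the total variation measures of the $u_i$. Set $\rho=(1-\delta)\omega+\delta\sigma$. By (7) and dominated convergence, $D(\hat u_i/\hat\rho)\to De_i$ as $\delta\downarrow0$. Fix $\delta>0$ such that these $p$ vectors are independent.

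For small $\theta\in\mathbb R^p$, the measure $\rho_\theta=\rho+\sum_i\theta_iu_i$ is a probability measure. By (7) and (10), the map $\theta\mapsto A(\rho_\theta)$ is $C^1$ with invertible Jacobian at $0$. It therefore has a $C^1$ inverse near $A(\rho)$.

**Step 5: $\Phi$ factors through $A$.** Let $\mu,\mu'\in\mathcal P_R$ and $\mu_t=(1-t)\mu+t\mu'$. Since $A$ is bounded on $\mathcal P_R$, there is an integer $n$, independent of $\mu$ and $\mu'$, for which the local inverse yields a $C^1$ curve $\theta(t)$ satisfying
$$
A(\rho_{\theta(t)})=A(\rho)+\frac1n\big[(1-t)A(\mu)+tA(\mu')-A(\mu_t)\big].
$$
The bracket vanishes at $t=0$ and $t=1$, so $\theta(0)=\theta(1)=0$.

Put $\eta_t=\omega*\mu_t*\rho_{\theta(t)}^{*n}$ and $\nu=\omega*\rho^{*n}$. The path $\eta_t$ is $C^1$ in total variation, is supported in a fixed ball, and joins $\mu*\nu$ to $\mu'*\nu$. By additivity,
$$
\frac d{dt}A(\eta_t)=A(\mu')-A(\mu).
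$$
Assumption 1.a, (10) and (13) now give
$$
\frac d{dt}\Phi(\eta_t)=E_{\mu_t*\rho_{\theta(t)}^{*n}}\big(A(\mu')-A(\mu)\big).
$$
These matrices are uniformly bounded by Step 3. Integrate in $t$ and apply (3) with the fixed noise $\nu$ to obtain
$$
|\Phi(\mu)-\Phi(\mu')|\le C_R\,|A(\mu)-A(\mu')|\qquad(\mu,\mu'\in\mathcal P_R). \tag{14}
$$
So $g(A(\mu)):=\Phi(\mu)$ is well defined and Lipschitz on each $A(\mathcal P_R)$. ∎

## C Proofs of results on linear heads

### C.1 Proof of Theorem 2

Necessity is Observation 1. For sufficiency, subtract $F(\delta_0)$, so that $F$ is additive. By Lemma 3, it suffices to find a tame $D$ with $F=A_D$.

Extend $F$ to nonzero positive measures by normalizing them. The extension is additive, and it is $2L_R$-Lipschitz on measures of mass at least one supported in $B_R$.

Fix $\mu\in\mathcal P_R$. For positive $u$ on $B_R$, put $\Delta(u)=F(\mu+u)-F(\mu)$. The measures $(\mu+u)*(\mu+v)$ and $\mu*(\mu+u+v)$ differ by $u*v$. Additivity therefore gives
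$$
|\Delta(u+v)-\Delta(u)-\Delta(v)|\le2L_{2R}\|u\|\|v\|. \tag{15}
$$
By (15), consecutive terms of the sequence $2^n\Delta(2^{-n}u)$ differ by at most $2^{-n-1}L_{2R}\|u\|^2$. So it has a limit $dF_\mu(u)$, and
$$
|dF_\mu(u)-\Delta(u)|\le L_{2R}\|u\|^2,\qquad|dF_\mu(u)|\le2L_R\|u\|. \tag{16}
$$
By (15), $dF_\mu$ is additive in $u$. Being bounded, it is positively homogeneous, and it extends linearly to complex measures.

Its definition also gives $dF_\mu(\mu)=0$ and $dF_{\mu*\nu}(u*\nu)=dF_\mu(u)$. If $\hat u/\hat\mu=\hat u'/\hat\mu'$, then $u*\mu'=u'*\mu$, and hence $dF_\mu(u)=dF_{\mu'}(u')$. So $D(\hat u/\hat\mu):=dF_\mu(u)$ is well defined. It is linear by passing to common denominators, and tame by (16).

Finally, let $\mu_t=(1-t)\delta_0+t\mu$. The measure $\mu_{t+s}$ is proportional to $\mu_t+\frac s{1-t-s}\mu$. By (16), the Lipschitz function $t\mapsto F(\mu_t)$ has right derivative
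$$
\frac{dF_{\mu_t}(\mu)}{1-t}=\frac{dF_{\mu_t}(\mu-\mu_t)}{1-t}=dF_{\mu_t}(\mu-\delta_0).
$$
Integrating over $t$ gives $F=A_D$. ∎

### C.2 Proof of Proposition 1

Let $\vartheta\ge0$ be continuous on $\mathbb C$ and supported in $|z-i\pi|\le1/2$, with $\vartheta(i\pi)=1$. Let $F(\mu)$ be the sum of $\vartheta$ over the complex zeros of $\hat\mu$, counted with multiplicity. Then $F$ is additive, and it is continuous on each $\mathcal P_R$ by Hurwitz's theorem.

For $\operatorname{Re}\xi>0$, let $\mu_\xi\in\mathcal P_2$ have weights proportional to $(|\xi|^2,2\operatorname{Re}\xi,1)$ on $\{0,1,2\}$. Then $\hat\mu_\xi(z)\propto(e^z+\xi)(e^z+\bar\xi)$. For real $q$,
$$
\Lambda_{\mu_\xi}'(q)=2\operatorname{Re}\frac{e^q}{e^q+\xi},
$$
which is harmonic in $\xi$. So every limit of prompt-attention is harmonic along this family. But $F(\mu_1)=2$, while $F(\mu_\xi)=0$ on the open set $|\xi|>2$. Hence $F(\mu_\xi)$ is not harmonic. ∎

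## D Proof of Theorem 3

Suppose $f$ is a locally Lipschitz function of a smooth noise-robust encoder, and take $A$ and $D$ from Appendix B. Then (14) holds with $f$ in place of $\Phi$. Define
$$
K(x,a)=\frac d{dt}f\big((1-t)\delta_a+t\delta_{a+x}\big)\Big|_{t=0}.
$$
Differentiate (14) at $\delta_a$, as in Step 1 of Appendix B. For finitely supported real $u$ of total mass zero, we find that $D(\hat u)=0$ implies $\int K(x,a)\,du(x)=0$.

Since $K(0,a)=0$, each $K(\cdot,a)$ is therefore a linear combination of the $p$ coordinates of $x\mapsto D(\hat\delta_x-1)$. So the functions $K(\cdot,a)$ span a finite-dimensional space. We show that this is false for both baselines.

**• Self-attention.** Direct differentiation gives
$$
K(x,a)=\sum_h(u_h\cdot x)\,e^{x\cdot W_ha}.
$$
Choose $x_0,a_0$ generically. Then all $u_h\cdot x_0$ are nonzero, and the numbers $c_h=x_0\cdot W_ha_0$ are distinct and not all zero. We have $K(sx_0,ta_0)=s\,G(st)$, where $G(y)=\sum_h(u_h\cdot x_0)e^{c_hy}$.

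Suppose the functions $s\mapsto sG(st)$ span a finite-dimensional space. Differentiating in $t$ at $0$ shows that this space contains $G^{(n)}(0)s^{n+1}$ for every $n$. So $G$ is a polynomial, which contradicts the linear independence of exponential polynomials.

**• Other score functions.** Here
$$
K(x,a)=(w\cdot x)\,\frac{\psi(q\cdot a+q\cdot x)}{\psi(q\cdot a)}.
$$
Restrict to $x=sx_0$, where $q\cdot x_0=1$ and $w\cdot x_0\ne0$. Then the translates of $\psi$ span a finite-dimensional space. This space is closed under differentiation, so $\psi$ solves a linear differential equation with constant coefficients. It is therefore an exponential polynomial, a contradiction. The sigmoid and softplus are not exponential polynomials, since they do not extend to entire functions.

The last claim of the theorem follows because $f$ is itself smooth and limits of prompt-attention are noise-robust. ∎

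## E Proof of Theorem 4

Write $\|\Lambda\|_*=\sup_{q\ne0}|\Lambda(q)|/|q|$.

**Lemma 4.** *For finitely supported $\mu,\nu\in\mathcal P$,*
$$
\inf_{N\ge1}\frac1N\,\mathcal W_\infty(\mu^{*N},\nu^{*N})=\|\Lambda_\mu-\Lambda_\nu\|_*=:\Delta .
$$

*Proof.* A coupling that moves points by at most $w$ changes $\Lambda(q)$ by at most $w|q|$. Applied to convolution powers, this proves "$\ge$".

For the converse, let $\mu_N,\nu_N$ be the laws of the averages of $N$ samples, and let $\bar\mu,\bar\nu$ be the means. Letting $q\to0$ gives $|\bar\mu-\bar\nu|\le\Delta$.

Partition a ball $B$ containing both supports into finitely many cells of diameter at most $\epsilon$. Link two cells if their distance is at most $\Delta+\epsilon$. For a union $S$ of cells, let $S^+$ be the union of the cells linked to a cell of $S$. We show that, for each nonempty $S$,
$$
\mu_N(S)\le\nu_N(S^+)\qquad\text{for all large }N. \tag{17}
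$$
There are finitely many $S$, so Fact 2 then gives $\mathcal W_\infty(\mu_N,\nu_N)\le\Delta+3\epsilon$ for large $N$, as required.

**Case 1: $\bar\mu\notin\overline S$.** In the notation of Fact 1, $I:=\min_{\overline S}I_\mu>0$. If $I=\infty$, then $\mu_N(S)=0$. Otherwise, let $x$ attain the minimum.

Taking convex conjugates in $\Lambda_\mu\le\Lambda_\nu+\Delta|\cdot|$ gives a point $y$ with $|y-x|\le\Delta$ and $I_\nu(y)\le I$. For small $s>0$, the point $y'=(1-s)y+s\bar\nu$ satisfies $|y'-x|<\Delta+\epsilon$. By convexity, $I_\nu(y')\le(1-s)I$.

Every point of $B$ within distance $\Delta+\epsilon$ of $x$ lies in $S^+$. By Fact 1,
$$
\nu_N(S^+)\ge e^{-N((1-s)I+o(1))},\qquad\mu_N(S)\le e^{-N(I-o(1))}.
$$
This proves (17).

**Case 2: $\bar\mu\in\overline S$.** The set $S'=B\setminus S^+$ avoids the ball of radius $\Delta+\epsilon$ about $\bar\mu$, so $\bar\nu\notin\overline{S'}$. Also, $(S')^+$ is disjoint from $S$. Case 1, with the roles of $\mu$ and $\nu$ exchanged, gives $\nu_N(S')\le1-\mu_N(S)$ for large $N$. This is (17). ∎

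We now prove the theorem. By Lemma 4 and the density of rational weights,
$$
2\gamma=\min_{\alpha,\alpha'}\Big\|\sum_i(\alpha_i-\alpha_i')\Lambda_{\mu_i}\Big\|_*, \tag{18}
$$
where $\alpha$ and $\alpha'$ range over probability vectors on the positive and negative examples, respectively.

**• The case $\gamma=0$.** For the minimizing weights, the function in (18) vanishes. By (2), every model (1) then has $\sum_i\alpha_if(X_i)=\sum_i\alpha_i'f(X_i)$. So $f$ cannot be positive on one class and negative on the other.

**• The case $\gamma>0$.** Let $\mathcal C\subset[-R,R]^n$ be the closed convex hull of the vectors $(w\cdot\nabla\Lambda_{\mu_i}(q))_{i\le n}$ with $|w|\le1$ and $q\in\mathbb R^d$. Since
$$
\frac{\Lambda_\mu(q)}{|q|}=\int_0^1\frac q{|q|}\cdot\nabla\Lambda_\mu(sq)\,ds,
$$
the set $\mathcal C$ contains $\pm(\Lambda_{\mu_i}(q)/|q|)_{i\le n}$ for every $q\ne0$.

By (18) and the minimax theorem, some $c\in\mathcal C$ has $(\alpha-\alpha')\cdot c\ge2\gamma$ for all $\alpha,\alpha'$. Hence there is $b$ with $y_i(c_i+b)\ge\gamma$ for all $i$.

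Approximate $c$ within $\gamma/4$ in each coordinate by a finite convex combination of the generating vectors. Following Maurey's sampling argument, draw $m$ pairs $(w_j,q_j)$ independently from this combination and set $H_j=w_j^\top/m$. By Hoeffding's inequality,
$$
\mathbb P\big(y_if(X_i)<\gamma/2\big)\le e^{-m\gamma^2/(32R^2)}\le\frac1{2n}.
$$
A union bound over $i$ completes the proof. ∎

## F Useful facts

**Fact 1** (Cramér's theorem; Dembo and Zeitouni [1998, Section 2.2]). Let $\mu$ be finitely supported and $I_\mu(x)=\sup_q\{q\cdot x-\Lambda_\mu(q)\}$. This function is convex and lower semicontinuous. It is finite exactly on the convex hull of the support and vanishes only at the mean. The law $\mu_N$ of the average of $N$ samples satisfies
$$
\limsup_N\tfrac1N\log\mu_N(S)\le-\inf_SI_\mu,\qquad\liminf_N\tfrac1N\log\mu_N(U)\ge-\inf_UI_\mu
$$
for closed $S$ and open $U$.

**Fact 2** (Finite case of Strassen [1965]). Let $P$ and $P'$ be probability measures on the two sides of a finite bipartite graph. They have a coupling supported on the edges if and only if $P(S)\le P'(S^+)$ for every set $S$, where $S^+$ is the set of neighbors of $S$.
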